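# THE ACCUMULATION OF SINGULARITIES AND SWITCHINGS IN LINEAR FUNCTIONAL DIFFERENTIAL EQUATIONS WITH VANISHING LAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask in what patterns the singularities of a control can be forced to accumulate when the lags of a linear functional differential equation may vanish. The coefficients and the finitely many lags are analytic, the retarded arguments are strictly increasing, and the constraints are bounded and subanalytic, with compact values. Suppose that the lags in the state vanish at $N$ instants. We prove that every attainable point is attained by a control which is analytic off a compact set that, read backward in time, is well ordered and of type less than $\omega^{N+1}$. In particular, switchings never need to accumulate just before an instant. The ordinal bound for the singular set is sharp for every $N$. For switchings alone, an example with $N=2$ forces type at least $\omega^2$. If one retarded argument is not monotone, the unique optimal control can be nowhere smooth on an interval. The main tool is a multisummability theorem at the zeros of the lags.

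**§1. Introduction.** Banks and Jacobs [B-1] proved convexity of the attainable set and a maximal principle for linear systems with variable lags. Their properties $(\Delta_1)$ and $(\Delta_2)$ require the retarded arguments to increase strictly. For analytic systems with constant commensurate lags they went further. The fundamental matrix then has finitely many singular points, and every attainable point is attained by a piecewise continuous or almost piecewise continuous control.

We ask what takes the place of these finiteness statements for analytic, strictly increasing retarded arguments. A lag may now vanish, and it is familiar that breaking points cluster at its zeros [B-2]. Can clusters cluster in turn, and how deeply? From which side can the switchings of a control accumulate? Section 2 fixes the notation and hypotheses.

In section 3 we study the adjoint equation just before a zero of a lag. Mallet-Paret and Nussbaum [M-1] proved analyticity at contractive fixed points of a retarded argument, and showed that it typically fails at expansive ones. An interior zero of a nonnegative lag is neither, since the retarded argument has derivative one there. The Taylor series can diverge (Remark 4.2). We prove that it is nevertheless multisummable, even when several lags vanish to different orders (Theorem 3.1). Like [B-1], we use successive approximations in the complex plane. The new point is that their shrinking domains contain those in Tougeron's description of multisummable functions [T-1]. This makes the o-minimality theorem of van den Dries and Speissegger [D-2] available.

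In section 4 we show that the singular set of the fundamental matrix is well ordered backward in time. Its type is less than $\omega^{N+1}$, where $N$ counts the zeros of the lags (Theorem 4.1). Neither the dimension nor the number of lags enters this bound. Section 5 carries the same conclusion over to controls and initial functions (Theorem 5.1), by the lexicographic method of Olech [O-1] and of Halkin and Hendricks [H-1]. That the orbit of the terminal time under the retarded arguments is well ordered already follows from Higman's lemma [H-2]. This says nothing about switchings, because the zeros of a function analytic on an open interval can accumulate at either end. It is section 3 that excludes one of the ends.

Section 6 gives the limits of these results. A single periodic system shows that the ordinal bound is sharp for every $N$ (Theorem 6.1). With $N=2$, accumulation points of switchings can themselves accumulate, so almost piecewise continuous controls no longer suffice (Theorem 6.2). Without monotonicity, an optimal control can be singular on a whole interval (Theorem 6.3). For $N\ge3$ we do not know the best bound when only the discontinuities of a control are counted.

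For ordinary differential equations, accumulation of switchings goes back to Fuller [F-1]. Boarotto and Sigalotti [B-3] bounded its depth for generic single-input control-affine systems. Sussmann [S-2] showed that analytic ordinary problems which have a solution have one that is analytic on an open dense set of times. Theorem 6.3 shows that this fails for linear delay systems. Cantor sets of nonanalyticity for periodic solutions of equations with a variable lag were found in [M-2].

**§2. Notation and Standing Hypotheses.** States are row vectors, and $E$ is the identity matrix. A function is analytic on a compact set if it is real analytic on a neighborhood of that set. Fix $\sigma<T$ and $\tau>0$, and put

$$(Lx)(t)=\sum_{i=1}^{q}\Big\{x(\rho_i(t))A_i(t)+\int_{\rho_i(t)}^{t}x(s)B_i(t,s)\,ds\Big\}.$$

Let $M$ be a second operator of this form, with retarded arguments $\zeta_j$. The control system is

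$$\dot x(t)=(Lx)(t)+(Mv)(t),\qquad v(s)=h(u(s),s),\qquad \sigma\le t\le T,\tag{2.1}$$

with $x=\varphi$ on $[\sigma-\tau,\sigma]$. A pair of Borel functions $\{\varphi,u\}$ is *admissible* if $\varphi(s)\in\Phi(s)\subset R^n$ on $[\sigma-\tau,\sigma]$ and $u(s)\in U(s)\subset R^m$ on $[\sigma-\tau,T]$. The resulting points $x(T)$ form the attainable set $\mathscr A_T$. Except in Theorem 6.3 we assume the following.

1°) Each $\rho_i$ is analytic and strictly increasing near $[\sigma,T]$, and $t-\tau\le\rho_i(t)\le t$ on $[\sigma,T+\epsilon)$ for some $\epsilon>0$. The choice $\rho_i=\mathrm{id}$ is allowed.

2°) $A_i$ is analytic on $[\sigma,T]$, and $B_i$ is analytic on $\{\sigma\le t\le T,\ \rho_i(t)\le s\le t\}$.

3°) The data of $M$ also satisfy 1°) and 2°).

4°) $\Phi$ and $U$ have nonempty compact values and bounded subanalytic graphs, and $h$ is analytic on the closure of the graph of $U$.

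We set

$$Z=\{t\in[\sigma,T]\mid \rho_i(t)=t\text{ for some }\rho_i\ne\mathrm{id}\},\qquad N=\#Z<\infty .$$

Zeros of the lags in the control are not counted.

Let $r_i(s)=\rho_i^{-1}(s)$ on $[\rho_i(\sigma),\rho_i(T)]$. Put $r_i=\sigma$ to the left of this interval and $r_i=T$ to its right. For bounded Borel $f$ and continuous $Y$, a change of variables and Fubini's theorem give $\int_\sigma^T(Lf)Y\,dt=\int_{\sigma-\tau}^T f\,L^{\#}Y\,ds$, where

$$(L^{\#}Y)(s)=\sum_i\Big\{\dot r_i(s)A_i(r_i(s))Y(r_i(s))+\int_{\max(s,\sigma)}^{r_i(s)}B_i(t,s)Y(t)\,dt\Big\}.\tag{2.2}$$

The function $\dot r_i$ is integrable, and we give it the value $0$ at the finitely many points where it is undefined.

The *fundamental matrix* $Y(s)$, written $Y(s,T)$ in [B-1], is the continuous solution of $Y(s)=E+\int_s^TL^{\#}Y$ on $[\sigma,T]$. This is the Volterra equation

$$Y(s)=E+\sum_i\Big\{\int_{r_i(s)}^TP_i(t)Y(t)\,dt+\int_s^{r_i(s)}Q_i(s,t)Y(t)\,dt\Big\},\tag{2.3}$$

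where $Q_i(s,t)=\int_s^tB_i(t,\xi)\,d\xi$ and $P_i(t)=A_i(t)+Q_i(\rho_i(t),t)$ are analytic. Integrating the derivative of $xY$ gives

$$x(T)=\varphi(\sigma)Y(\sigma)+\int_{\sigma-\tau}^{\sigma}\varphi\,L^{\#}Y\,ds+\int_{\sigma-\tau}^{T}h(u(s),s)\,(M^{\#}Y)(s)\,ds.\tag{2.4}$$

The *singular set* $S(g)$ of a function $g$ on $[a,b]$ consists of $a$, $b$, and the interior points near which $g$ is not analytic. A set $D\subset R$ with no strictly increasing infinite sequence is well ordered by $\ge$. Its *type* always refers to this order. We write $D'$ for the set of accumulation points of $D$, and $D^{(k)}$ for the $k$-th derived set, with $D^{(0)}=D$.

Let $\mathscr D_N$ be the family of compact sets $D$ which accumulate at no point from the left and satisfy $D^{(N+1)}=\emptyset$. A compact well ordered subset of $R$ is homeomorphic to its type. Hence $\mathscr D_N$ consists precisely of the compact sets which are well ordered by $\ge$ and have type less than $\omega^{N+1}$.

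**§3. Multisummability at a Zero of the Lags.** Let $\mathfrak G$ be the set of real analytic germs $\gamma$ at $0$ with $\gamma(0)=0$, $\dot\gamma(0)=1$, and $\gamma(z)\le z$ for small $z>0$. Either $\gamma=\mathrm{id}$, or $\gamma(z)=z-cz^{k+1}+\cdots$ with $c>0$. In the second case we call $k$ the *level* of $\gamma$. We study continuous column vector solutions, for small $z\ge0$, of

$$y(z)=f(z)+\sum_{j=1}^J\int_0^{\gamma_j(z)}K_j(z,w)y(w)\,dw,\qquad\gamma_j\in\mathfrak G,\tag{3.1}$$

where the matrices $K_j$ are real analytic at the origin.

For a finite nonempty set $\Lambda$ of positive integers, $R_0>0$, and $p=0,1,\dots$, put

$$S_p=\{z\in\mathbb C\mid |z|<R_0,\text{ and for each }k\in\Lambda\text{ either }k|\arg z|<2\pi/3\text{ or }(p+1)|z|^k<R_0^k\}.$$

We use the following result of Tougeron [T-1] and of van den Dries and Speissegger [D-2, §2 and Theorem A]. A short account is given in [P-1, §4].

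**Theorem A.** *There is an o-minimal expansion $\mathbb R_{\mathcal G}$ of the real field, in which all globally subanalytic sets are definable, with the following property. Suppose that $g_p$ is holomorphic on $S_p$, that $\sum_p2^p\sup_{S_p}|g_p|<\infty$, and that $g=\sum_pg_p$ is real on $[0,R_0)$. Then $g$ is the sum of a power series which is multisummable in the positive direction, and the restriction of $g$ to $[0,R_0/2]$ is definable in $\mathbb R_{\mathcal G}$.*

Here o-minimal means that every definable subset of $R$ is a finite union of points and intervals.

The next lemma is a finite-time version, for several germs at once, of the classical invariance of an attracting petal.

**Lemma 3.1.** *Let $\Lambda$ contain the levels of $\gamma_1,\dots,\gamma_J\in\mathfrak G$, and let $\epsilon>0$ be sufficiently small. There is an $R_0>0$ with the following property for every $p$. If $z_0\in S_p$, and $z_{l+1}$ lies on the segment $[0,\gamma_{j_l}(z_l)]$ for $0\le l<p$, then $|z_l|<\epsilon$ for $0\le l\le p$.*

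*Proof.* Let $\gamma$ have level $k$. The series $\log(\gamma(z)/z)=-cz^k+\cdots$ has real coefficients. Write $z=|z|e^{i\vartheta}$, and follow arguments by the rule $\arg\gamma(z)=\vartheta+\operatorname{Im}\log(\gamma(z)/z)$. Since $|\sin\nu\vartheta|\le\nu|\vartheta|$ for every $\nu\geq1$,

$$\log|\gamma(z)|-\log|z|=-c|z|^k\big(\cos k\vartheta+O(|z|)\big),$$
$$\arg\gamma(z)-\vartheta=-c|z|^k\big(\sin k\vartheta+O(|z||\vartheta|)\big).$$

If $k|\vartheta|\le5\pi/6$, then $\sin k|\vartheta|\ge k|\vartheta|/6$. For $|z|<\epsilon$ we obtain

$$|\arg\gamma(z)|\le|\vartheta|-\tfrac17c|z|^kk|\vartheta| .$$

Put $V(z)=\log|z|+7|\arg z|$. Since $\cos x+x\ge1$ for $x\ge0$, it follows that

$$|\arg\gamma(z)|\le|\arg z|,\quad V(\gamma(z))\le V(z)\qquad\text{if }0<|z|<\epsilon,\ k|\arg z|\le5\pi/6.\tag{3.2}$$

For arbitrary arguments we have $|\log(\gamma(z)/z)|\le C|z|^k$, with one constant $C$ for all the $\gamma_j$.

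Let $a=e^{7\pi+1}$. Choose $R_0$ so that $aR_0<\min(\epsilon,1)$ and

$$\beta:=CaR_0\le\min\{1/8,\ \pi/(6\max\Lambda)\}.$$

Once a point $z_l$ is zero, so are all later ones, and we may assume that none is zero. Take $|\arg z_0|\le\pi$. Call $k\in\Lambda$ *low* if $k|\arg z_0|<2\pi/3$. Every other $k\in\Lambda$ satisfies $(p+1)|z_0|^k<R_0^k$. We prove by induction on $l\le p$ that

$$|\arg z_l|\le|\arg z_0|+\frac{l\beta}{p+1},\qquad V(z_l)\le V(z_0)+\frac{8l\beta}{p+1}.\tag{3.3}$$

These inequalities imply $|z_l|\le a|z_0|<\epsilon$, and $k|\arg z_l|\le5\pi/6$ for every low $k$. By (3.2), the identity or a germ of low level increases neither quantity in (3.3). A germ of any other level $k$ changes $\log|z_l|$ and $\arg z_l$ by at most

$$C(a|z_0|)^k\le C(aR_0)^k/(p+1)\le\beta/(p+1).$$

Moving radially toward $0$ increases neither quantity. This proves (3.3) and the lemma. ∎

**Theorem 3.1.** *Let $f$ be real analytic at $0$. Then every component of a continuous solution of (3.1) is the sum of a series which is multisummable in the positive direction. For some $\delta>0$ it is analytic on $(0,\delta)$, and its restriction to $[0,\delta]$ is definable in $\mathbb R_{\mathcal G}$. If every $\gamma_j$ is the identity, it is analytic at $0$.*

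*Proof.* Choose $\epsilon$ so small that Lemma 3.1 applies, the data are holomorphic and bounded for $|z|,|w|<\epsilon$, and $\epsilon\sum_j\sup|K_j|\le1/4$. Define open sets

$$\Omega_0=\{|z|<\epsilon\},\qquad\Omega_{p+1}=\{z\in\Omega_0\mid[0,\gamma_j(z)]\subset\Omega_p\text{ for all }j\}.$$

Let $y_0=f$ and

$$y_{p+1}(z)=\sum_j\int_{[0,\gamma_j(z)]}K_j(z,w)y_p(w)\,dw .$$

By induction $y_p$ is holomorphic on $\Omega_p$, and $|y_p|\le4^{-p}\sup|f|$ there. Lemma 3.1 says that $S_p\subset\Omega_p$.

For small $\delta$ the integral operator in (3.1) is a contraction on the continuous functions on $[0,\delta]$. Hence $y=\sum y_p$ there, and Theorem A applies. The series converges uniformly on a sector about $(0,R_0)$, which gives analyticity for $z>0$. If every $\gamma_j$ is the identity, then $\Omega_p=\Omega_0$ for all $p$. ∎

To pass from one instant to another we need a class of germs closed under the operations in (2.3). Let $\mathscr V_1$ consist of the germs at $0^+$ of components of continuous solutions of systems (3.1), of any size, with analytic $f$. Let $\mathscr V$ consist of the germs $g$ such that $g(z^p)\in\mathscr V_1$ for some integer $p\ge1$. Let $\mathscr P\subset\mathscr V$ be the ring of germs $g$ such that $g(z^p)$ is analytic at $0$ for some $p$. Vectors and matrices belong to these classes when their entries do.

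**Lemma 3.2.** *Let $\mathscr C$ be $\mathscr P$ or $\mathscr V$.*

*(a) $\mathscr C$ is a module over $\mathscr P$.*

*(b) Let $g\in\mathscr C$, and let $\eta\in\mathscr P$ satisfy $\eta(0)=0$ and $\eta(z)>0$ for $z>0$. If $K$ is analytic at the origin, then $g\circ\eta$ and $\int_0^{\eta(z)}K(z,w)g(w)\,dw$ belong to $\mathscr C$.*

*(c) A continuous solution of (3.1) with $f\in\mathscr V$ belongs to $\mathscr V$. If $f\in\mathscr P$ and every $\gamma_j$ is the identity, it belongs to $\mathscr P$.*

*Proof.* First let $\eta$ be as in (b) and analytic. Write $\eta=\kappa^d$, with $\kappa$ analytic and $\dot\kappa(0)>0$. For $\gamma\in\mathfrak G$,

$$\eta^{-1}\circ\gamma\circ\eta=\kappa^{-1}\circ\big(\kappa\cdot((\gamma\circ\eta)/\eta)^{1/d}\big)\in\mathfrak G .$$

If $y$ solves (3.1), then $y\circ\eta$ solves the system with data

$$f\circ\eta,\qquad\eta^{-1}\circ\gamma_j\circ\eta,\qquad K_j(\eta(z),\eta(w))\dot\eta(w).\tag{3.4}$$

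Thus $\mathscr V_1$ is closed under such substitutions. In particular, the exponent $p$ in the definition of $\mathscr V$ can be replaced by any multiple.

Finitely many members of $\mathscr V_1$ are components of one solution $y$, by taking a direct sum. If $b$ is an analytic row vector, then $by=bf+\sum_j\int_0^{\gamma_j}b(z)K_jy\,dw$. This equation can be appended to the system, so $by\in\mathscr V_1$. Likewise $\int_0^zK(z,w)g(w)\,dw\in\mathscr V_1$ for $g\in\mathscr V_1$. If the free term of (3.1) lies in $\mathscr V_1$, replace its entries by the right sides of their own equations, and adjoin the system which they solve. The enlarged system has an analytic free term.

Statements (a) and (c) for $\mathscr V$ now follow by substituting $z^p$ for a common $p$, using (3.4). For (b), let $g(z^p)\in\mathscr V_1$. Choose $d$ so that $\xi(z)=\eta(z^d)$ has an analytic $p$-th root. Then $g\circ\xi\in\mathscr V_1$. The integral, evaluated at $z^d$, equals $\int_0^zK(z^d,\xi(w))\dot\xi(w)g(\xi(w))\,dw$, which lies in $\mathscr V_1$.

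The same substitutions prove the statements for $\mathscr P$, with the last assertion of Theorem 3.1 used in (c). ∎

**§4. The Singular Set of the Fundamental Matrix.** The *left* and *right germs* of $Y$ at $s$ are the germs at $0^+$ of $Y(s-z)$ and $Y(s+z)$. Only one of them is considered at an end of $[\sigma,T]$. Let $W$ be the set of $s\in[\sigma,T]$ at which some one-sided germ of $Y$ is not in $\mathscr P$.

**Theorem 4.1.** *Under hypotheses 1°) and 2°):*

*(i) Every left germ of $Y$ belongs to $\mathscr V$.*

*(ii) $W$ is compact, and $W^{(N)}=\emptyset$.*

*(iii) $S(Y)\in\mathscr D_N$.*

*(iv) If all $\rho_i\ne\mathrm{id}$ have the same fixed points in $[\sigma,T]$, then $W\subset Z$.*

*Proof.* We first localize (2.3). Fix $s_0$ and a side $\pm$, and put $t_i=r_i(s_0)\ge s_0$. Write $r_i(s_0\pm z)=t_i\pm\eta_i(z)$. Let $I$ be the set of indices for which the germ $\eta_i$ is not zero. For $i\in I$ we have $\rho_i(t_i)=s_0$. Moreover $\eta_i$ is the inverse of a strictly increasing analytic germ, so it is as in Lemma 3.2(b).

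For $s=s_0\pm z$, split the integrals in (2.3) as

$$\int_{r_i(s)}^T=\int_{t_i}^T-\int_{t_i}^{r_i(s)},\qquad\int_s^{r_i(s)}=\int_{s_0}^{t_i}-\int_{s_0}^{s}+\int_{t_i}^{r_i(s)}.\tag{4.1}$$

The kernel $Q_i$ is analytic near $\{s_0\}\times[s_0,t_i]$. The integrals with fixed limits are therefore analytic in $z$, whatever the regularity of the continuous function $Y$. We obtain

$$Y(s_0\pm z)=f(z)+\int_0^zK_0(z,w)Y(s_0\pm w)\,dw+\sum_{i\in I}\int_0^{\eta_i(z)}K_i(z,w)Y(t_i\pm w)\,dw,\tag{4.2}$$

with $f$ and all the kernels analytic at the origin.

*Proof of (i).* Suppose that some left germ is not in $\mathscr V$. Let $s_0\in(\sigma,T]$ be the supremum of the points where this happens, and use (4.2) with the minus sign. The terms with $t_i>s_0$ belong to $\mathscr V$ by Lemma 3.2(b).

If $i\in I$ and $t_i=s_0$, then $t-\rho_i(t)$ vanishes at $s_0$ and is nonnegative on both sides of it. Hence $\dot\rho_i(s_0)=1$. Since also $r_i(s)\ge s$, we have $\eta_i\in\mathfrak G$. Lemma 3.2(c) now shows that the left germ at $s_0$ belongs to $\mathscr V$. By Theorem 3.1, $Y$ is analytic on some interval $(s_0-\delta,s_0)$. This contradicts the choice of $s_0$.

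*Proof of (ii) and (iii).* By (i), $S(Y)$ accumulates at no point from the left. If $s\notin W$, then $Y$ is analytic on a punctured neighborhood of $s$ in $[\sigma,T]$. So $W$ is closed, and $S(Y)'\subset W\subset S(Y)$.

Suppose that $t_i\notin W$ for every $i\in I$ with $\rho_i\ne\mathrm{id}$. The corresponding terms of (4.2) then lie in $\mathscr P$, and the remaining integrals have upper limit $z$. By Lemma 3.2(c) the germ $Y(s_0\pm z)$ lies in $\mathscr P$. This proves the case $k=0$ of

$$W^{(k)}\subset\bigcup_{\rho_i\ne\mathrm{id}}\rho_i(W^{(k)}),\qquad k=0,1,2,\dots.\tag{4.3}$$

The other cases follow, because taking derived sets commutes with homeomorphisms and finite unions.

If $W^{(k)}\ne\emptyset$, let $m_k$ be its largest point. By (4.3), $m_k=\rho_i(w)\le w\le m_k$ for some $w\in W^{(k)}$ and some $\rho_i\neq\mathrm{id}$. Thus $m_k\in Z$. There is no accumulation from the left, so $m_k$ is isolated in $W^{(k)}$. Hence $m_0>m_1>\cdots$, and at most $N$ of the sets $W^{(k)}$ are nonempty. This proves (ii), and $S(Y)^{(N+1)}\subset W^{(N)}$ proves (iii).

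*Proof of (iv).* If $W\setminus Z$ is nonempty, it has a largest point $s$, since $W$ is well ordered by $\ge$. Write $s=\rho_i(w)$ as in (4.3). The point $w$ is not in $Z$, for otherwise $s=w\in Z$. Hence $w\in W\setminus Z$ and $w>s$, a contradiction. ∎

**Remark 4.1.** If every $\dot\rho_i$ is positive on $[\sigma,T]$, the germs $\eta_i$ are analytic and no roots need be extracted. The proofs then hold with $\mathscr V_1$ in place of $\mathscr V$, and with the analytic germs in place of $\mathscr P$, also in the definition of $W$ and in (4.3). For $N=0$ this gives piecewise analyticity in the sense of [B-1]. That case is elementary and needs no summability.

**Remark 4.2.** Left germs need not be analytic even when $\dot\rho_i>0$. On $[-1/5,0]$ take $\dot x(t)=-x(\rho(t))$, with $\rho(t)=(\sqrt{1+4t}-1)/2$. Then

$$Y(s)=1+\int_0^{s+s^2}Y(t)\,dt .$$

The formal power series solution $F$ has nonnegative coefficients. It therefore satisfies this identity for all $s\ge0$, with values in $[1,\infty]$. If $F(s)$ is finite for some $s>0$, then $F$ is finite on $[0,s+s^2)$, and by repetition on $[0,\infty)$. This gives the contradiction $F(2)\ge\int_2^6F\ge4F(2)$.

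**§5. Application to the Attainable Set.** A function is *tame on the left* at $s$ if, for some $\delta>0$, its restriction to $(s-\delta,s)$ is analytic and definable in $\mathbb R_{\mathcal G}$. Tameness on the right is defined in the same way. Germs in $\mathscr V$ are tame by Theorem 3.1. Put

$$X=W\cup\bigcup_i\rho_i(W)\cup\bigcup_j\zeta_j(W).$$

This set is compact, and $X^{(N)}=\emptyset$. Call a function $g$ on $[a,b]$ *$X$-tame* if it is tame on the left at every point of $(a,b]$, and on the right at every point of $[a,b)\setminus X$. Then $S(g)$ has no accumulation from the left and $S(g)'\subset X$. Consequently $S(g)\in\mathscr D_N$. In particular $S(g)$ is countable and $g$ is a Borel function.

**Lemma 5.1.** *$L^{\#}Y$ and $M^{\#}Y$ are $X$-tame on $[\sigma-\tau,T]$.*

*Proof.* Consider the $i$-th summand of (2.2) on the left of any point $s_0$, or on the right of a point $s_0\notin X$. The summand vanishes for $s<\rho_i(\sigma)$, so we may assume $s_0\ge\rho_i(\sigma)$.

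On the chosen side, each of the functions $r_i(s)$ and $\max(s,\sigma)$ is either constant or of the form $t\pm\eta(z)$, with $\eta$ as in Lemma 3.2(b). In the second case $s_0=\rho_i(t)$ or $s_0=t$, respectively. The germ $Y(t\pm z)$ then lies in $\mathscr V$, by Theorem 4.1(i) or the definition of $X$.

Splitting the integral as in (4.1) and using Lemma 3.2, we see that its germ lies in $\mathscr V$. The other term is zero, or is the product of the tame germ $\dot r_i$ and a germ in $\mathscr V$. The argument for $M$ is identical. ∎

**Lemma 5.2.** *Let $U$ and $h$ satisfy 4°) on an interval $[a,b]$, and let $G$ be an integrable $X$-tame matrix function there. For every Borel selection $u$ of $U$ there is an $X$-tame selection with the same value of $\int_a^bh(u(s),s)G(s)\,ds$.*

*Proof.* Let $\mathscr R$ be the set of values of the integral over Borel selections, and $\mathscr R^*$ the set of values over $X$-tame selections. The set $\mathscr R$ is compact and convex; see [O-1] and [B-1, §3]. Following [H-1], we show that $\mathscr R^*$ is convex and contains the extreme points of $\mathscr R$.

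For an integrable vector function $g$ and $0\le\lambda\le1$, there is a finite union $H$ of intervals with $\int_Hg=\lambda\int_a^bg$. This follows from the theorem of Stromquist and Woodall [S-1], applied to the positive and negative parts of the components of $g$. Take for $g$ the difference of the integrands of two $X$-tame selections. Using the first selection on $H$ and the second elsewhere gives an $X$-tame selection. Hence $\mathscr R^*$ is convex.

Let $x$ be an extreme point of $\mathscr R$. By taking successive supporting hyperplanes, choose an orthonormal basis for which $x$ is the lexicographic maximum of $\mathscr R$. For $s\in[a,b]$ and a matrix $\Xi$, choose $\mathbf u(s,\Xi)\in U(s)$ so that $h(\mathbf u(s,\Xi),s)\Xi$ is the lexicographic maximum of the compact set $h(U(s),s)\Xi$. By definable choice, $\mathbf u$ can be taken globally subanalytic. Its domain is then a finite union of globally subanalytic analytic submanifolds, on each of which $\mathbf u$ is analytic [D-1].

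Put $u^*(s)=\mathbf u(s,G(s))$. On a one-sided interval where $G$ is analytic and definable, $u^*$ is definable. By o-minimality, after the interval is shortened, the curve $(s,G(s))$ stays in one of these submanifolds. So $u^*$ is also analytic there, and $u^*$ is $X$-tame.

The integrand of $u^*$ is lexicographically maximal at every $s$, and integration preserves the lexicographic order. Its integral is therefore $x$. Since $\mathscr R$ is the convex hull of its extreme points, $\mathscr R^*=\mathscr R$. ∎

**Theorem 5.1.** *Under hypotheses 1°)–4°), every point of $\mathscr A_T$ is attained by an admissible pair $\{\varphi,u\}$ of $X$-tame functions. In particular, $S(\varphi)$ and $S(u)$ are compact, are well ordered backward in time, and have type less than $\omega^{N+1}$.*

*Proof.* Start with any admissible pair attaining the point. By Lemma 5.1 we may apply Lemma 5.2 to each integral in (2.4), using $\Phi$ and the identity map for the first. Then restore the original value $\varphi(\sigma)$. This changes neither the integral nor tameness. ∎

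Thus a time optimal or terminal cost problem which has a solution with terminal time $T$ has a solution of this kind.

**Corollary 5.1.** *Suppose in addition that $U$ is a fixed polytope and $h$ is affine in $u$. Every point of $\mathscr A_T$ is attained by a control with values in the vertices of $U$ whose discontinuities lie in a set of $\mathscr D_N$. For every $t\in(\sigma-\tau,T]$, this control is constant on some interval $(t-\delta,t)$.*

*Proof.* Replacing $U$ by its set of vertices does not change the set of values of the last integral in (2.4), by the usual bang-bang principle [O-1]. Apply Theorem 5.1 to the set of vertices. ∎

In [B-1] a function is called *almost piecewise continuous* if there is a finite set such that the function is piecewise continuous on every compact interval missing that set.

**Corollary 5.2.** *Assume 1°)–4°), and suppose that $N\le1$ or that all $\rho_i\neq\mathrm{id}$ have the same fixed points in $[\sigma,T]$. Then almost piecewise continuous pairs attain all of $\mathscr A_T$.*

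*Proof.* By Theorem 4.1(ii) or (iv), $X$ is finite. On a compact interval missing $X$, a bounded $X$-tame function has finitely many singular points. It has one-sided limits at each of them, by the monotonicity theorem for o-minimal structures [D-1]. ∎

**§6. Sharpness of the Results.** In this section the initial function is zero and the control acts without delay. Adjoining the equation $\dot x_0=1$ turns each example into a time optimal problem with a point target.

We use one observation twice. Let $\psi$ be continuous, and let $u=(u_1,u_2)$ range over the closed unit disc. Then $\int_\sigma^T(u_1\psi+u_2)\,ds$ is maximal precisely when

$$u=(\psi,1)/\sqrt{1+\psi^2}\quad\text{almost everywhere.}\tag{6.1}$$

If such a control is analytic or $C^\infty$ on an open interval, so is $\psi=u_1/u_2$.

**Theorem 6.1.** *Consider the system*

$$\dot x_1(t)=x_1(t-\tfrac12\sin^2t)+x_1(t-\tfrac12\cos^2t)+u_1(t),\qquad\dot x_2(t)=u_2(t),\qquad u_1^2+u_2^2\le1 .$$

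*Let $N\ge0$ and let $\alpha<\omega^{N+1}$ be an ordinal. There are an interval $[\sigma,T]$ containing exactly $N$ zeros of the lags, and a point of $\mathscr A_T$, such that $S(Y)$ and the singular set of every control attaining that point contain a subset of type $\alpha$.*

*Proof.* The two retarded arguments $\rho_1,\rho_2$ are analytic diffeomorphisms of $R$. Their fixed points alternate among the points $p_k=k\pi/2$. Let $\Gamma$ be the group they generate. Choose $T\in(p_N,p_{N+1})$ outside the countable $\Gamma$-orbit of the points $p_k$, and let $0<\sigma<\min(p_1,T)$. Then $Z=\{p_1,\dots,p_N\}$.

We have $x_1(T)+x_2(T)=\int_\sigma^T(u_1\psi+u_2)\,ds$, where $\psi=Y_{11}$ satisfies $\psi(s)=1+\sum_i\int_{r_i(s)}^T\psi$. By (6.1) it suffices to find a subset of type $\alpha$ in $S(\psi)$. Let $O$ consist of $T$ and its images under all words in $\rho_1,\rho_2$.

*Step 1. The points of $O\cap(\sigma,T)$ are singular.* Define $W$ as in Remark 4.1. We have $W\subset\Gamma Z$, since (4.3) would otherwise produce a point of $W\setminus\Gamma Z$ above the largest one. Extend $\psi$ by zero to $s>T$. Both one-sided germs of $\psi$ are then analytic at every point $s>\sigma$ of the orbit $\Gamma T$.

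For such $s$, let $\ell(s)$ be the least length of a word in $\rho_1,\rho_2$ taking $T$ to $s$, with $\ell(s)=\infty$ if there is none. Put

$$d_\nu(s)=(-1)^\nu\big[\psi^{(\nu)}(s-)-\psi^{(\nu)}(s+)\big].$$

We claim that $d_\nu(s)=0$ for $\nu<\ell(s)$, and $d_\nu(s)>0$ for $\nu=\ell(s)$. This is clear for $\nu=0$ and for $s\ge T$. For $\sigma<s<T$, write $g_i=\rho_i^{-1}$. Then $\ell(s)=1+\min_i\ell(g_i(s))$, and $\dot\psi=-\sum_i\dot g_i\,\psi\circ g_i$ on a punctured neighborhood of $s$. If $1\le\nu\le\ell(s)$, induction on $\nu$ and $\nu-1$ differentiations give

$$d_\nu(s)=\sum_i\dot g_i(s)^\nu\,d_{\nu-1}(g_i(s)).$$

All terms are nonnegative, and one is positive exactly when $\nu=\ell(s)$. This proves the claim.

*Step 2. For $k=N,\dots,0$, the set $O\cap(p_k,\infty)$ contains a set of type $\omega^{N+1-k}$ with infimum $p_k$.* For $k=N$, take the iterates of $T$ under the map which fixes $p_N$.

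Suppose that $D$ is such a set for some $k\ge1$, and let $\rho$ be the map which fixes $p_{k-1}$. Choose $\delta>0$ with $\rho(p_k+\delta)<p_k$. The set $D_\delta=D\cap(p_k,p_k+\delta)$ is a nonempty final segment of $D$. It has the same type as $D$, because that type is a power of $\omega$. The sets $\rho^j(D_\delta)$, $j\ge0$, lie one below another and tend to $p_{k-1}$. Their union has type $\omega^{N+2-k}$.

For $k=0$ we obtain a subset of $O\cap(0,T]$ of type $\omega^{N+1}$. Its initial segment of type $\alpha$ is bounded away from $0$. It lies in $(\sigma,T]$ once $\sigma$ is small enough, and Step 1 completes the proof. ∎

The control (6.1) is continuous. We next show that genuine switchings can accumulate to second order.

**Theorem 6.2.** *There is a system in $R^3$ satisfying 1°)–4°), with constant coefficients, rational retarded arguments, $U=[-1,1]$ and $N=2$, which has an attainable point that no almost piecewise continuous control attains. For every control with values $\pm1$ attaining that point, the set of discontinuities contains a subset of type $\omega^2$.*

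*Proof.* Let $[\sigma,T]=[0,2]$, write $w=(t-1)/2$, and put

$$\rho_1(t)=1+\frac{2w}{1+w},\qquad\tilde\rho_1(t)=1+\frac{2w}{1+w+w^3},\qquad\rho_2(t)=\frac t4,\qquad\tilde\rho_2(t)=\frac t{4+t}.$$

These maps have positive derivatives on $[0,2]$, and $\tilde\rho_i(t)\le\rho_i(t)\le t$. The first pair fixes only $1$, and the second only $0$. Write $(D_ig)(t)=g(\rho_i(t))-g(\tilde\rho_i(t))$. The system is

$$\dot x_1=D_2x_1+u,\qquad\dot x_2=D_2x_1-D_1x_2,\qquad\dot x_3(t)=x_2(t)-2x_2(t-\tfrac1{20})+x_2(t-\tfrac1{10}).$$

Let $(\psi_1,\psi_2,1)$ be the third column of $Y$, so that $x_3(2)=\int_0^2u\psi_1\,ds$. Let $\tilde r_i$ be associated with $\tilde\rho_i$ as in §2, and put $(J_ig)(s)=\int_{r_i(s)}^{\tilde r_i(s)}g$. Equation (2.3) reads

$$\psi_2=f-J_1\psi_2,\qquad\psi_1=J_2(\psi_1+\psi_2),$$

where $f(s)=(2-s)-2(1.95-s)_++(1.9-s)_+$ is a tent function supported on $[1.9,2]$. The operators $J_i$ are of Volterra type, so

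$$\psi_2=\sum_{j\ge0}(-1)^jf_j,\quad f_j=J_1^jf\ge0,\qquad\psi_1=\sum_{k\ge1}J_2^k\psi_2 .$$

If $g$ vanishes outside $[a,b]$, then $J_ig$ vanishes outside $[\tilde\rho_i(a),\rho_i(b)]$.

In the coordinate $\lambda=1/w$ on $(1,2]$, the maps $\rho_1$ and $\tilde\rho_1$ become $\lambda+1$ and $\lambda+1+\lambda^{-2}$. Since $20/9+\sum_{i\ge2}i^{-2}<2.9$, the support of $f_j$ lies in $\{j+2\le\lambda<j+2.9\}$. Let $m_j=\int f_j$. Fubini's theorem gives $m_{j+1}=\int f_j\cdot(\rho_1-\tilde\rho_1)$. As $0<\rho_1-\tilde\rho_1\le2\lambda^{-4}$ on $(1,2]$,

$$0<m_{j+1}\le2(j+2)^{-4}m_j .\tag{6.2}$$

For $j\geq1$ let $s_j$ be the point with $\lambda=j+1.9$. The supports of $f_j,f_{j+1},\dots$ lie to its left, and the other supports lie to its right. With an absolute constant $c>0$,

$$s_j-t\ge cj^{-2}\ \text{ on }\operatorname{supp}f_j,\qquad s_j-t\le2(l+1)j^{-2}\ \text{ on }\operatorname{supp}f_{j+l}.\tag{6.3}$$

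The function $J_2^k\psi_2$ vanishes outside $[b_k,2\cdot4^{-k}]$, where $b_k=\tilde\rho_2^{\,k}(1)=3/(4^{k+1}-1)$. These intervals are pairwise disjoint, so $\psi_1=J_2^k\psi_2$ near $b_k$ for each $k\geq1$.

If $g$ vanishes on $[0,a]$, with $0<a<2$, then $(J_2g)(\tilde\rho_2(s))=\int_a^sg$ for $s$ near $a$, because $r_2(\tilde\rho_2(a))<a$. Applying this $k$ times expresses $\psi_1\circ\tilde\rho_2^{\,k}$, near $1$, as a $k$-fold iterated integral of $\psi_2$ with positive continuous weights. Thus, for $s>1$ close to $1$,

$$\psi_1(\tilde\rho_2^{\,k}(s))=\int_1^sG_k(s,t)\psi_2(t)\,dt,$$

where $G_k(s,t)/(s-t)^{k-1}$ lies between two positive constants. By (6.2) and (6.3) there are $c_k,C_k>0$ such that, for large $j$,

$$(-1)^j\psi_1(\tilde\rho_2^{\,k}(s_j))\ge m_j\,j^{-2(k-1)}\Big[c_k-C_k\sum_{l\ge1}(l+1)^{k-1}(2j^{-4})^l\Big]>0 .$$

Hence $\psi_1$ takes both signs in every right neighborhood of every $b_k$.

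Take a point of $\mathscr A_T$ at which $x_3$ is maximal. Any control attaining it equals $\operatorname{sgn}\psi_1$ almost everywhere on $\{\psi_1\neq0\}$. It has no right limit at any of the infinitely many points $b_k$, so it is not almost piecewise continuous. If its values are $\pm1$, it has a sequence of discontinuities decreasing to each $b_k$. Suitable tails of these sequences form a set of type $\omega^2$. ∎

Finally we show that monotonicity of the retarded arguments cannot be dropped.

**Theorem 6.3.** *There is a system in $R^3$ with constant coefficients which satisfies 1°)–4°), except that one retarded argument is not monotone, and which has the following property. For some attainable point and some $\delta>0$, no control attaining that point is $C^\infty$ on any open subinterval of $(-\delta,0)\subset[\sigma,T]$.*

*Proof.* Let $[\sigma,T]=[-1,3\pi/2]$, and put

$$\rho(t)=t-\operatorname{Arg}(1+e^{it}\sin t),\qquad\mu(t)=(t-1)(\pi-t).$$

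The map $\rho$ is an increasing analytic diffeomorphism with $\rho(t)\le t$. Its fixed points are the multiples of $\pi$, and between them $\cot\rho(t)=\cot t+1$. Also $t-\mu(t)=t^2-\pi t+\pi>0$. Consider

$$\dot x_1(t)=x_1(\rho(t))+u_1(t),\qquad\dot x_2(t)=x_2(\rho(t))+x_1(\mu(t)),\qquad\dot x_3(t)=u_2(t),$$

with $u$ in the unit disc. Let $r$ be associated with $\rho$ as in §2. The general variation of parameters formula [B-1, (2.7)–(2.8)] gives $x_2(T)+x_3(T)=\int_\sigma^T(u_1\psi_1+u_2)\,ds$, where

$$\psi_2(s)=1+\int_{r(s)}^T\psi_2,\qquad\psi_1(s)=g(s)+\int_{r(s)}^T\psi_1,\qquad g(s)=\int_{\{t\in[\sigma,T]\,\mid\,\mu(t)\ge s\}}\psi_2 .\tag{6.4}$$

By (6.1) it suffices to show that $\psi_1$ is nowhere $C^\infty$ on some interval $(-\delta,0)$.

Let $t_k=\rho^k(T)=\pi+\operatorname{arccot}k$, $k\ge1$. By the method of steps, $\psi_2$ is analytic on $(\pi,T)$ off these points. Near $t_k$ it is $C^{k-1}$ but not $C^k$. Theorem 4.1, applied to the first equation in (6.4), shows that $\psi_2$ is analytic just to the left of $\pi$. Analyticity at $r(s)$ implies analyticity at $s$, so $\psi_2$ is analytic on all of $(0,\pi)$.

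For $s$ near $0$ we have $\{\mu\ge s\}=[t_-(s),t_+(s)]$, where $t_\pm$ are analytic, $t_-(0)=1$, $t_+(0)=\pi$, and $\dot t_+(0)<0$. The points $c_k=\mu(t_k)$ increase to $0$. Just to the left of $0$, the function $g$ is therefore analytic off the points $c_k$. For large $k$ it is $C^k$ on $(c_{k-1},0)$, and it is not $C^{k+1}$ near $c_k$.

The map $r$ takes $(c_{k-1},0)$ into itself. Repeated use of (6.4) shows that $\psi_1$ is $C^k$ there, and hence that $\psi_1-g$ is $C^{k+1}$. So $\psi_1$ is not $C^{k+1}$ near $c_k$.

Fix a small $\delta>0$, and let $D$ be the set of points of $(-\delta,0)$ near which $\psi_1$ is not $C^\infty$. It contains every $c_k$ in this interval. If $s\in(-\delta,0)\setminus D$, then $g$ and $\psi_1$ are both smooth near $s$, and (6.4) gives $r(s)\notin D$. Hence $D$ contains all the points $\rho^j(c_k)$, $j\ge0$, which lie in $(-\delta,0)$.

In the coordinate $\lambda=-\cot s$, the map $\rho$ is $\lambda\mapsto\lambda-1$, and

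$$\lambda(c_k)=\frac k{\pi-1}-\frac1{(\pi-1)^2}+o(1).$$

Since $\pi$ is irrational, every tail of this sequence is dense modulo $1$. The sequence tends to $+\infty$, so the points $\rho^j(c_k)$ are dense in $(-\delta,0)$. As $D$ is relatively closed, $D=(-\delta,0)$. ∎

**Remark 6.1.** Theorem 6.1 determines the best ordinal bound for singular sets. For the switchings of bang-bang controls, Corollary 5.1 gives type less than $\omega^{N+1}$, while Theorem 6.2 forces type at least $\omega^2$. Whether type $\omega^3$ can ever be forced is left open.
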